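\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\newcommand{\Expand}{\mathrm{Expand}}
\newcommand{\cc}{\overline{\chi}}
\newcommand{\one}{\mathbf{1}}

\title{Relative Fractional Packing Number and\\ Its Expansion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textit{relative fractional packing number} of two graphs $G$ and $H$ is
\[
\alpha^{*}(G|H)=\sup_{W}\frac{\alpha(G\boxtimes W)}{\alpha(H\boxtimes W)}.
\]
Taziki conjectured that $\alpha^*(G|H)\le 1$ exactly when $G$ is an expansion of $H$, meaning that $G$ arises from $H$ by deleting vertices, adding edges and replacing vertices by cliques, and proved this when $G$ is a cycle or a perfect graph.

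For every non-complete graph $G$ we give a finite formula for the threshold $\tau(G)$ below which $\alpha^*(G|H)$ forces $G$ to be an expansion of $H$. The conjecture holds for $G$ if and only if $\tau(G)>1$. We show that $\tau(G)=(4+o(1))(\log_2 n)^2/n$ for almost all graphs on $n$ vertices, which is the smallest possible order of magnitude. In the other direction, we prove the conjecture for all circular-arc graphs and all graphs covered by three cliques. Among triangle-free vertex-transitive graphs, it holds exactly for bipartite graphs, odd cycles, doubled odd cycles and M\"obius ladders. For fixed $H$, it holds for all $G$ if and only if $\alpha(H)\le2$.
\end{abstract}

\section{Introduction}
Comparing the zero-error capacities of two channels leads to comparing independence numbers of strong products. Alipour and Gohari introduced $\alpha^*(G|H)$ for this purpose. It bounds the ratio of the Shannon capacities of $G$ and $H$, and also the ratio of their Lov\'asz numbers; see their paper with Taziki \cite{AGT}.

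There is a simple combinatorial reason for which $\alpha^*(G|H)$ can be at most one. Let $\Expand(H)$ consist of the graphs reachable from $H$ by repeatedly deleting a vertex, adding an edge, or replacing a vertex by a clique whose vertices inherit its neighbors. None of these steps increases $\alpha(H\boxtimes W)$. Taziki proposed that there is no other reason.

\begin{conjecture}[Taziki \cite{Taz}]\label{conj}
$\alpha^*(G|H)\le1$ if and only if $G\in\Expand(H)$.
\end{conjecture}

We say that the conjecture \emph{holds for $G$} if the equivalence is true for this $G$ and every $H$. In \cite{Taz} it is proved for cycles and perfect graphs, and the vertex-transitive case is posed as an open problem. The expansion operations are studied further in \cite{AGT}. We know of no other class for which the conjecture has been proved.

Some restriction on $G$ is needed. This already follows from a formula of Hales \cite{Hales} (see the proof of Theorem \ref{th:hard}), and we do not count it as a new result. Our questions are for which graphs the conjecture holds, and which constant must replace $1$ when it fails.

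\subsection{Our Contribution}
For a non-complete graph $G$, define its \emph{expansion threshold} by
\[
\tau(G)=\inf\{\alpha^*(G|H): G\notin\Expand(H)\}.
\]
Section \ref{sec:calc} expresses $\tau(G)$ through finitely many linear programs that depend only on $G$ (Theorem \ref{th:formula}). We then determine it for almost all graphs, including the leading constant: $\tau(G)=(4+o(1))(\log_2n)^2/n$ (Theorem \ref{th:random}). So the conjecture fails for almost every graph. The implication from small $\alpha^*(G|H)$ to $G\in\Expand(H)$ holds for all $n$-vertex graphs $G$ with a bound of order $(\log n)^2/n$, and with no bound of larger order.

Section \ref{sec:cond} starts with a necessary and sufficient condition for the conjecture to hold for a given graph (Corollary \ref{cor:iff}). We prove the conjecture for every graph cohomomorphically equivalent to a circular-arc graph (Theorem \ref{th:arc}), a class that contains both classes of \cite{Taz}. We also obtain two complete classifications: the graphs $H$ for which the equivalence holds for all $G$ (Theorem \ref{th:H}), and the triangle-free vertex-transitive graphs $G$ for which it holds for all $H$ (Theorem \ref{th:vt}). The second shows that the vertex-transitive problem of \cite{Taz} has a negative answer already for the Petersen graph. Finally, the smallest $G$ for which the conjecture fails has seven vertices, and deciding whether it holds for a given $G$ is $\mathcal{NP}$-hard.

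\section{Preliminaries}
Graphs are finite and simple, and are considered up to isomorphism. The graphs $G$, $H$ and $W$ always have at least one vertex. We write $G^c$ for the complement of $G$, $\alpha(G)$ for its independence number, and $\cc(G)=\chi(G^c)$ for the least number of cliques covering its vertices. In the strong product $G\boxtimes W$, two distinct pairs are adjacent when they are equal or adjacent in each coordinate.

A \emph{cohomomorphism} from $G$ to $H$ is a homomorphism $G^c\to H^c$, that is, a map sending distinct nonadjacent vertices to distinct nonadjacent vertices. We write $G\le H$ if one exists, and call $G$ and $H$ \emph{equivalent} if $G\le H\le G$. The following facts are immediate, and we use them freely.
\begin{itemize}
\item If $G\le H$, then $\cc(G)\le\cc(H)$ and $\alpha(G\boxtimes W)\le\alpha(H\boxtimes W)$ for all $W$.
\item If $\cc(G)\le\alpha(H)$, then $G\le H$.
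\item $\alpha^*(G|H)\ge\alpha(G)/\alpha(H)$.
\end{itemize}

The link with homomorphisms and the linear program below come from \cite{AGT}. We prove both in the form in which we need them.

\begin{lemma}\label{lem:hom}
$G\in\Expand(H)$ if and only if $G\le H$.
\end{lemma}
\begin{proof}
After each operation, the new graph has a cohomomorphism to the old one: the inclusion, the identity, or the map collapsing the new clique. Conversely, let $f$ be a cohomomorphism from $G$ to $H$. Replace each vertex $y$ of $H$ by a clique on $f^{-1}(y)$, deleting $y$ if this set is empty. The result is a spanning subgraph of $G$, and we add the remaining edges.
\end{proof}

In particular, equivalent graphs have the same threshold, and the conjecture holds for both or for neither. It holds trivially for complete graphs.

Let $V=V(G)$. For $a\in\mathbb R^V$ and $S\subseteq V$, put $a(S)=\sum_{v\in S}a_v$ and $|a|=a(V)$. The all-ones vector is $\one$, and the unit vectors are $e_v$. For $a\in\mathbb Z_{\ge0}^V$, the \emph{blow-up} $G[a]$ has $a_v$ pairwise nonadjacent copies of each vertex $v$, with copies of $u$ and $v$ adjacent exactly when $uv\in E(G)$. For a finite set $B\subseteq\mathbb Z_{\ge0}^V$ containing the unit vectors, let
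\begin{equation}\label{eq:rho}
\begin{aligned}
\rho(B)&=\min\Big\{\sum_{a\in B}\lambda_a:\ \lambda\ge0,\ \sum_{a\in B}\lambda_a a\ge\one\Big\}\\
&=\max\{|w|:\ w\ge0,\ w\cdot a\le1\text{ for all }a\in B\}.
\end{aligned}
\end{equation}
The two values agree by linear programming duality.

\begin{lemma}[Alipour, Gohari and Taziki \cite{AGT}]\label{lem:lp}
Let $A(G,H)=\{a:G[a]\le H\}$. Then $\alpha^*(G|H)=\rho(A(G,H))$.
\end{lemma}
\begin{proof}
The set $A=A(G,H)$ is finite, since its vectors have entries at most $\alpha(H)$. Given $W$, take a maximum independent set $S$ of $G\boxtimes W$, and let $s_v$ count its elements with first coordinate $v$. Repeating these elements over every copy of $v$ gives $\alpha(H\boxtimes W)\ge\alpha(G[a]\boxtimes W)\ge a\cdot s$ for $a\in A$. Summing with optimal coefficients $\lambda_a$ yields $\rho(A)\,\alpha(H\boxtimes W)\ge|s|=\alpha(G\boxtimes W)$.

For the other inequality, take a rational optimal $w$ in \eqref{eq:rho} and a positive integer $N$ with $Nw$ integral. Set $W=G^c[Nw]$. The pairs formed by a vertex of $G$ and one of its copies in $W$ are independent, so $\alpha(G\boxtimes W)\ge N|w|$. Now let $T$ be independent in $H\boxtimes W$. For each $v$, let $T_v$ be a largest one of the sets $\{y:(y,v')\in T\}$, where $v'$ is a copy of $v$; put $T_v=\emptyset$ if $w_v=0$. Each $T_v$ is independent in $H$. If $u\ne v$ are nonadjacent in $G$, then $T_u$ and $T_v$ are disjoint and no edge joins them. Hence $a=(|T_v|)_v$ lies in $A$, and $|T|\le Nw\cdot a\le N$. Thus $\alpha^*(G|H)\ge|w|$.
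\end{proof}

\section{Calculating the Expansion Threshold}\label{sec:calc}
We first eliminate $H$ from the definition of $\tau(G)$. We then evaluate the resulting formula for a random graph.

\subsection{A Formula for the Threshold}
Let $G$ be non-complete. Let $G_1,\dots,G_\ell$ be the subgraphs of $G$ induced by those components of $G^c$ that have at least two vertices. Then $G\le H$ if and only if $G_i\le H$ for every $i$. Define
\[
B_i=\{a\in\mathbb Z_{\ge0}^{V(G)}: G_i\not\le G[a]\}.
\]
This set contains the unit vectors. It is finite, because its vectors have entries less than $\cc(G_i)$.

\begin{theorem}\label{th:formula}
For every non-complete graph $G$, the infimum defining $\tau(G)$ is attained, and
\[
\tau(G)=\min_{1\le i\le \ell}\rho(B_i)\ \ge\ \frac{\alpha(G)}{\cc(G)-1}.
\]
If $G$ is also vertex-transitive and has $n$ vertices, then
\[
\tau(G)=\frac{n}{\max\{|a|:G\not\le G[a]\}}.
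\]
\end{theorem}
\begin{proof}
Suppose $G\not\le H$, and choose $i$ with $G_i\not\le H$. Transitivity of $\le$ gives $A(G,H)\subseteq B_i$, so $\alpha^*(G|H)\ge\rho(B_i)$ by Lemma \ref{lem:lp}.

Conversely, define $H_i$ by letting $H_i^c$ be the disjoint union of the graphs $G[a]^c$ with $a\in B_i$. The connected graph $G_i^c$ maps to none of these graphs, so it does not map to their union. Hence $G\not\le H_i$. Since $B_i\subseteq A(G,H_i)$, we have $\alpha^*(G|H_i)\le\rho(B_i)$. This proves the formula and attainment. The lower bound holds because $G\not\le H$ implies $\alpha(H)\le\cc(G)-1$.

If $G$ is vertex-transitive, the components of $G^c$ are isomorphic. So each $B_i$ equals $\{a:G\not\le G[a]\}$, which is invariant under the automorphisms of $G$. By averaging, the maximum in \eqref{eq:rho} is attained at a constant vector $w$.
\end{proof}

Erd\H{o}s \cite{Erd} proved that $\chi(X)/\omega(X)=O(n/(\log n)^2)$ for all $n$-vertex graphs $X$. Applying this to $G^c$ gives the following.

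\begin{corollary}\label{cor:all}
There is an absolute constant $c>0$ such that, for every $G$ on $n\ge2$ vertices and every $H$, the inequality $\alpha^*(G|H)\le c(\log_2 n)^2/n$ implies $G\in\Expand(H)$.
\end{corollary}

\subsection{The Threshold for Almost All Graphs}
We now show that the lower bound in Theorem \ref{th:formula} is asymptotically exact for almost all graphs. In particular, Corollary \ref{cor:all} is best possible apart from the value of $c$. Throughout this subsection $L=\log_2n$, and ``with high probability'' means with probability tending to one as $n\to\infty$.

\begin{theorem}\label{th:random}
Let $G$ be a uniformly random graph on $n$ labeled vertices. With high probability,
\[
\tau(G)=(4+o(1))\frac{(\log_2n)^2}{n}.
\]
\end{theorem}

Put $X=G^c$, which is also uniformly random, and $X_t=G[t\one]^c$. The graph $X_t$ has vertex set $V\times\{1,\dots,t\}$. Two distinct vertices are adjacent in it when their first coordinates are equal or adjacent in $X$.

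Almost every graph has no endomorphism other than the identity \cite{KR}. The next lemma shows that this rigidity survives when each vertex of the target is replaced by a clique, almost up to the size at which the target contains $K_{\chi(X)}$. A pulled-back graph like $\Gamma_\psi$ below is also used, for retractions of random graphs, in \cite{Rigid}.

\begin{lemma}\label{lem:rigid}
Fix $0<\varepsilon<1$ and let $t=\lfloor(1-\varepsilon)n/(4L^2)\rfloor$. With high probability, every homomorphism $X\to X_t$ sends each vertex $x$ to a copy of $x$.
\end{lemma}
\begin{proof}
Let $k=\lceil12L\rceil$, and fix an integer $r$ with $2^{-r}\le\varepsilon/8$. We claim that $X$ has the following properties with high probability.
\begin{enumerate}
\item[(P1)] Every clique and every independent set has at most $2L$ vertices.
\item[(P2)] For distinct $x,y$, at least $n/5$ other vertices are adjacent to $x$ and not to $y$.
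\item[(P3)] Any $r$ vertices have at most $\varepsilon n/4$ common neighbors.
\item[(P4)] There is an edge between any two disjoint sets of size $k$.
\item[(P5)] No bijection between two disjoint sets of size $k$ sends all edges to edges.
\item[(P6)] If $A,U\subseteq V$ are disjoint and $|A|\ge(1-\varepsilon/2)n$, then the subgraph of $X$ induced by $A$ has no homomorphism to the subgraph of $X_t$ induced by $U\times\{1,\dots,t\}$.
\end{enumerate}
Property (P1) is the usual first moment bound. Properties (P2) and (P3) follow from Chernoff's inequality and a union bound. The failure probabilities of (P4) and (P5) are at most $n^{2k}2^{-k^2}$ and $n^{2k}(3/4)^{k(k-1)/2}$, and both tend to zero.

For (P6), fix $A$ and $U$, and put $m=|A|$. Expose the edges inside $U$, and suppose they contain no clique larger than $2L$. The target then has clique number at most $q=2Lt$. For a map $\psi:A\to U\times\{1,\dots,t\}$, let $\Gamma_\psi$ be the graph on $A$ whose edges are the pairs with adjacent images. Its clique number is at most $q$, so by Tur\'an's theorem it has at least $m^2/(2q)-m/2$ non-edges. For $\psi$ to be a homomorphism, all of these must be non-edges of $X$. The edges inside $A$ have not been exposed, so this has probability at most $2^{-m^2/(2q)+m/2}$.

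The graph $\Gamma_\psi$ is determined by the partition of $A$ into the nonempty fibers of $\psi$, together with the first coordinate of the image of each fiber. Encode these data by a map $A\to A\cup U$: the least element of a fiber goes to that first coordinate, and its other elements go to the least element. Hence there are at most $n^m$ different graphs $\Gamma_\psi$. Moreover,
\[
\frac m{2q}\ge\frac{1-\varepsilon/2}{1-\varepsilon}\,L\ge(1+\varepsilon/2)L.
\]
So a homomorphism exists with probability at most $2^{-m(\varepsilon L-1)/2}$. There are at most $3^n$ pairs $(A,U)$, and $m\ge n/2$. Therefore the probability that (P1) holds and (P6) fails tends to zero.

Now assume (P1)--(P6), with $n$ large. Let $\varphi:X\to X_t$ be a homomorphism, and let $f:V\to V$ be its first coordinate. The map $f$ sends adjacent vertices to equal or adjacent vertices. The second coordinate properly colors each fiber of $f$ with $t$ colors, so by (P1) each fiber has at most $2Lt\le n/(2L)$ vertices. Put
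\[
Q=\{x:f(x)\ne x\},\qquad U=f(Q),
\]
and suppose that $Q\ne\emptyset$. Pick $x\in Q$. None of the vertices given by (P2) for the pair $x,f(x)$ can be fixed by $f$. Thus $|Q|\ge n/5$.

Next we show that $U$ is small. Choose $S\subseteq Q$ containing exactly one preimage of each vertex of $U$. Join $x$ to $f(x)$ whenever both lie in $S$. This auxiliary graph has no loops and has maximum degree at most two, so it is $3$-colorable. Hence some $S'\subseteq S$ with $|S'|\ge|U|/3$ is disjoint from $f(S')$. Since $f$ is injective on $S'$, it sends edges inside $S'$ to edges. By (P5), $|U|<3k$.

We deduce that $f$ has few fixed points. The sets $F_u=Q\cap f^{-1}(u)$, for $u\in U$, partition $Q$. Those of size less than $k$ cover at most $3k^2$ vertices, and each of the others covers at most $n/(2L)$. As $|Q|\ge n/5$, there are distinct $u_1,\dots,u_r$ with $|F_{u_i}|\ge k$. By (P4), for each $i$ fewer than $k$ fixed points have no neighbor in $F_{u_i}$. A fixed point with a neighbor in $F_{u_i}$ is equal or adjacent to $u_i$. By (P3), the number of fixed points is therefore at most $\varepsilon n/4+r+rk$.

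It follows that $A=Q\setminus U$ has at least $(1-\varepsilon/2)n$ vertices. The restriction of $\varphi$ to $A$ contradicts (P6).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:random}]
With high probability $\alpha(G)=(2+o(1))L$ and $\cc(G)=(1+o(1))n/(2L)$; see Bollob\'as \cite{Bol}. Theorem \ref{th:formula} then gives the lower bound.

For the upper bound, take $\varepsilon$ and $t$ as in Lemma \ref{lem:rigid}. With high probability $X$ is connected, so $B_1=\{a:G\not\le G[a]\}$, and by the lemma this set contains $t(\one-e_v)$ for every $v$. These $n$ vectors sum to $t(n-1)\one$. Consequently
\[
\tau(G)\le\frac{n}{t(n-1)}=\frac{4+o(1)}{1-\varepsilon}\cdot\frac{L^2}{n}.
\]
Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Necessary and Sufficient Conditions for the Conjecture to Hold}\label{sec:cond}
The infimum in Theorem \ref{th:formula} is attained, so the conjecture holds for a non-complete $G$ exactly when $\tau(G)>1$. By \eqref{eq:rho}, this can be stated as follows.

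\begin{corollary}\label{cor:iff}
Conjecture \ref{conj} holds for a non-complete graph $G$ if and only if for each $i$ there is a vector $w\ge0$ with $w\cdot a<|w|$ for all $a\in B_i$. If $G$ is vertex-transitive on $n$ vertices, it holds if and only if $G\le G[a]$ whenever $|a|\ge n$.
\end{corollary}

The rest of this section gives explicit answers. The positive ones rest on the next lemma.

\begin{lemma}\label{lem:tight}
Suppose $\alpha^*(G|H)\le1$ and $\alpha(H)\le\alpha(G)$. Then there are vectors $a\in A(G,H)$, having a convex combination that is at least $\one$, each of which satisfies $a(I)=\alpha(G)$ for every maximum independent set $I$ of $G$.
\end{lemma}
\begin{proof}
Take an optimal $\lambda$ in Lemma \ref{lem:lp}. Every $a\in A(G,H)$ satisfies $a(I)\le\alpha(H)\le\alpha(G)$. Hence
\[
\alpha(G)\le\sum_a\lambda_a\,a(I)\le\alpha(G)\sum_a\lambda_a\le\alpha(G).
\]
Equality holds throughout, so the vectors with $\lambda_a>0$ are as required.
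\end{proof}

\subsection{Circular-Arc Graphs}
Call two vertices \emph{twins} if they have the same open neighborhood. This is an equivalence relation, and its classes are independent sets.

\begin{theorem}\label{th:rank}
Suppose $\cc(G)\le\alpha(G)+1$. Suppose also that every $z\in\mathbb R^V$ which sums to zero on each maximum independent set of $G$ sums to zero on each twin class. Then Conjecture \ref{conj} holds for $G$.
\end{theorem}
\begin{proof}
Let $\alpha^*(G|H)\le1$. If $\alpha(H)>\alpha(G)$, then $\cc(G)\le\alpha(H)$ and $G\le H$. Otherwise take a vector $a$ from Lemma \ref{lem:tight}, and apply the hypothesis to $z=a-\one$. We get $a(T)=|T|$ for each twin class $T$. Thus $G\cong G[a]\le H$.
\end{proof}

To check the hypothesis we use an exchange argument familiar from Chv\'atal's work on the stable set polytope \cite{Chv}: if two maximum independent sets have symmetric difference $\{u,v\}$, then $z_u=z_v$.

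A \emph{circular-arc graph} is the intersection graph of finitely many arcs of a circle. An example is the \emph{fraction graph} $E_{p/q}$ on $\mathbb Z_p$, in which distinct vertices are adjacent when their cyclic distance is less than $q$. Cycles are circular-arc graphs, and a perfect graph $G$ is equivalent to the edgeless graph on $\alpha(G)$ vertices. So the following theorem contains both cases proved in \cite{Taz}.

\begin{theorem}\label{th:arc}
Conjecture \ref{conj} holds for every graph equivalent to a circular-arc graph.
\end{theorem}
\begin{proof}
First let $G=E_{p/q}$ with $p\ge2q$ and $\gcd(p,q)=1$. If $q=1$, then $\alpha^*(G|H)\le1$ gives $\alpha(H)\ge p=\cc(G)$, so $G\le H$. Let $q\ge2$ and $k=\lfloor p/q\rfloor$. Then $\alpha(G)=k$, and covering $\mathbb Z_p$ by runs of $q$ consecutive vertices shows $\cc(G)\le k+1$. Since $p\ge kq+1$, the independent set $\{0,q,\dots,(k-1)q\}$ stays independent when its last element is increased by one. By rotation, any $z$ that sums to zero on all maximum independent sets is constant, and hence zero. Theorem \ref{th:rank} applies.

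It remains to show that a non-complete circular-arc graph $G$ is equivalent to such a fraction graph. Reductions of this kind are known (compare \cite{AAFPP,BBZ}), and we include a proof. We may assume that the arcs are closed, are proper subsets of $\mathbb R/\mathbb Z$, and have distinct endpoints. Lift them to a periodic family of intervals in $\mathbb R$, ordered by right endpoint. Let $s(J)$ be the first interval lying entirely to the right of $J$. The map $s$ is non-decreasing and commutes with translation by $1$.

There are finitely many arcs, so $s^p(J)=J+q$ for some interval $J$ and positive integers $p,q$. Take $p$ minimal for this $J$. List the integer translates of $J,s(J),\dots,s^{p-1}(J)$ in order as $(J_i)_{i\in\mathbb Z}$, so that $J_{i+p}=J_i+1$. The map $s$ is an increasing bijection of this list, so it shifts indices by a constant. As $s^p$ shifts them by $pq$, we have $s(J_i)=J_{i+q}$. The $p$ arcs form a single orbit, so $\gcd(p,q)=1$.

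Let $i<j$. If $J_i$ and $J_j$ are disjoint, then $j\ge i+q$ by the definition of $s$. If $j\ge i+q$, then $J_j=s(J_{j-q})$ lies entirely to the right of $J_i$. Thus the $p$ arcs induce $E_{p/q}$, and $E_{p/q}\le G$.

For any interval $K$ of the family, let $\kappa(K)$ be the largest $i$ such that $J_i$ does not come after $K$. Then $\kappa(K+1)=\kappa(K)+p$. If $K'$ lies entirely to the right of $K$, monotonicity of $s$ gives $\kappa(K')\ge\kappa(K)+q$. Two disjoint arcs have lifts $K,K'$ such that $K,K',K+1$ are disjoint and in this order, and so
\[
q\le\kappa(K')-\kappa(K)\le p-q.
\]
Therefore $p\ge2q$, and $\kappa$ modulo $p$ is a cohomomorphism from $G$ to $E_{p/q}$.
\end{proof}

\subsection{Fixing the Second Graph}

\begin{theorem}\label{th:H}
For a fixed graph $H$, the equivalence in Conjecture \ref{conj} holds for all $G$ if and only if $\alpha(H)\le2$. If $\alpha(H)\ge3$, then
\[
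\inf\{\alpha^*(G|H):G\notin\Expand(H)\}=\frac2{\alpha(H)}.
\]
\end{theorem}
\begin{proof}
Let $\alpha(H)\le2$ and $\alpha^*(G|H)\le1$. We may assume that $G$ is not complete, and then $\alpha(G)=\alpha(H)=2$. Lemma \ref{lem:tight} gives $a\in A(G,H)$ with $a_u+a_v=2$ for every edge $uv$ of $G^c$. If $G_i^c$ contains an odd cycle, these equations force $a=1$ on $G_i$, so $G_i\le G[a]\le H$. Otherwise $\cc(G_i)\le2$, and again $G_i\le H$. Hence $G\le H$.

Now let $h=\alpha(H)\ge3$ and $d=\cc(H)$. If $G\not\le H$, then $G$ is not complete, so $\alpha^*(G|H)\ge2/h$. For the upper bound, let $G$ be the intersection graph of the $k$-subsets of a set of size $2k+d$. Lov\'asz's theorem on Kneser graphs \cite{Lov} states that $\cc(G)=d+2$, so $G\not\le H$. For each element $j$, let $a^j$ equal $h$ on the subsets containing $j$ and zero elsewhere. Then $\cc(G[a^j])=h$, so $a^j\in A(G,H)$. These vectors sum to $kh\one$. Hence $\alpha^*(G|H)\le(2k+d)/(kh)$, which tends to $2/h<1$ as $k\to\infty$.
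\end{proof}

\begin{corollary}\label{cor:three}
Conjecture \ref{conj} holds for every $G$ with $\cc(G)\le3$.
\end{corollary}
\begin{proof}
If $\alpha(H)\ge3$, then $G\le H$. Otherwise use Theorem \ref{th:H}.
\end{proof}

\subsection{Triangle-Free Vertex-Transitive Graphs}
The \emph{doubled cycle} $C_g[2]$ is the blow-up of $C_g$ with all weights equal to two. The \emph{M\"obius ladder} $M_{2m}$ has vertex set $\mathbb Z_{2m}$, with $i$ adjacent to $i\pm1$ and $i+m$. It is bipartite exactly when $m$ is odd.

\begin{theorem}\label{th:vt}
Let $G$ be triangle-free and vertex-transitive. Conjecture \ref{conj} holds for $G$ if and only if $G$ is one of the following:
\begin{enumerate}
\item a bipartite graph;
\item $C_g$ or $C_g[2]$, with $g\ge5$ odd;
\item $M_{4k}$, with $k\ge2$.
\end{enumerate}
\end{theorem}

We need a standard property of a shortest odd cycle $C$, of length $g\ge5$, in a triangle-free graph.
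\begin{itemize}
\item[$(*)$] The cycle $C$ is induced. Every vertex has at most two neighbors on $C$, and if it has two, they are at distance two on $C$.
\end{itemize}
Indeed, a chord would create a shorter odd cycle. So would an outside vertex with two neighbors on $C$, unless the even path between these neighbors has length two. Also, no three vertices of $C$ are pairwise at distance two.

Before proving the theorem, we deal with cubic graphs whose odd cycles are all long.

\begin{lemma}\label{lem:cubic}
Let $G$ be a cubic, triangle-free, non-bipartite, vertex-transitive graph on $n$ vertices whose shortest odd cycle has length $g>n/2$. Then $G=M_{4k}$ for some $k\ge2$.
\end{lemma}
\begin{proof}
Every component contains a $g$-cycle, so $G$ is connected. Let $C$ be a $g$-cycle. The $g$ edges leaving $C$ end in fewer than $g$ vertices, so by $(*)$ there is a $4$-cycle. All vertices lie in the same number of $4$-cycles, and we distinguish two cases.

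\medskip\noindent\textbf{Case 1: each vertex lies in exactly one $4$-cycle.}
Call the $4$-cycles squares. They partition the vertex set, and each vertex has one edge leaving its square. If $C$ meets a square, it does so in an edge or in a path on three vertices. Let $n_j$ count the squares with $j$ vertices on $C$. Then $g=2n_2+3n_3$.

Suppose that $C$ meets a square in a three-vertex path with middle vertex $c$, and let $x$ be the fourth vertex of the square. Let $y$ be the neighbor of $c$ outside the square; it is not on $C$. If the square of $y$ met $C$, then $y$ would have a second neighbor on $C$. By $(*)$, the vertices $c$ and $y$ would then lie in a common $4$-cycle, which is impossible. So the square of $y$ misses $C$. Replacing $c$ by $x$ gives a $g$-cycle meeting the same squares, so the outside neighbor of $x$ also lies in a square missing $C$.

Thus at least $2n_3$ edges enter the squares that miss $C$, and $4n_0\ge2n_3$. This gives $n=4(n_0+n_2+n_3)\ge4n_2+6n_3=2g$, a contradiction.

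\medskip\noindent\textbf{Case 2: each vertex lies in at least two $4$-cycles.}
Suppose that some vertex $u$ has a twin other than itself. By transitivity so does each neighbor of $u$, and that twin is again a neighbor of $u$. Then all three neighbors are twins and $G=K_{3,3}$, which is bipartite. So there are no distinct twins. Hence a path with two edges lies in at most one $4$-cycle, and a vertex lies in at most three.

Suppose that each vertex lies in three. Let $v$ have neighbors $p_1,p_2,p_3$, and let $q_i$ be the second common neighbor of the two vertices $p_j$ with $j\ne i$. The $q_i$ are distinct, since none is a twin of $v$. Any two of them have one common neighbor among the $p_j$, and must have a second common neighbor. So their three remaining neighbors coincide. Then $G$ is the cube, which is bipartite.

Therefore each vertex lies in exactly two $4$-cycles, and exactly one of its edges belongs to both. Call such edges rungs. They form a perfect matching, every $4$-cycle contains two opposite rungs, and every rung lies in two $4$-cycles. Passing from rung to rung along $4$-cycles, we get a cyclic sequence of rungs in which consecutive rungs are joined by two disjoint edges. As $G$ is connected and cubic, it is the prism over $C_m$ or the ladder $M_{2m}$, where $m=n/2$. A non-bipartite prism has $m$ odd, and then $g\le n/2$. So $G=M_{2m}$. Here $m$ is even since $G$ is not bipartite, and $m\ge4$ since $G$ is triangle-free.
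\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vt}]
Bipartite graphs and cycles are covered by Theorem \ref{th:arc}. The graph $C_g[2]$ has $\alpha=g-1$ and $\cc=g$. Doubling a maximum independent set of $C_g$ gives a maximum independent set of $C_g[2]$. So the computation for $C_g=E_{g/2}$, applied to the sums of $z$ over the twin pairs, verifies the hypothesis of Theorem \ref{th:rank}.

The graph $M_{4k}$ has $\cc=2k$. An independent set of size $2k$ would consist of all even or all odd vertices, and neither set is independent. The set
\[
\{0,2,\dots,2k-2\}\cup\{2k+1,2k+3,\dots,4k-3\}
\]
is independent, has size $2k-1$, and stays independent when $0$ is replaced by $-1$. By rotation, any $z$ as in Theorem \ref{th:rank} is constant and hence zero, so that theorem applies.

Conversely, suppose that the conjecture holds for $G$ and that $G$ is not bipartite. Let $G$ have $n$ vertices and degree $d$, and let $C$ be a shortest odd cycle, of length $g$. Counting the neighbors of the vertices of $C$ by means of $(*)$ gives
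\begin{equation}\label{eq:deg}
dg\le2n.
\end{equation}

\noindent\textbf{Case 1: $n$ is even and $n<2g$.}
By \eqref{eq:deg}, $d\le3$. If $d=2$, then $G$ is a disjoint union of $g$-cycles, which forces $n=g$, an odd number. So $d=3$, and Lemma \ref{lem:cubic} applies.

\medskip\noindent\textbf{Case 2: $n$ is odd or $n\ge2g$.}
Give each vertex of $C$ weight $1$ if $n$ is odd, and weight $2$ if $n$ is even. Give all other vertices weight $0$. Every independent set has less than half of the total weight. Now add the same integer $s\ge0$ to both ends of one edge of $C$, choosing $s$ so that the total becomes $n$. The resulting vector $a$ satisfies
\[
|a|=n,\qquad\alpha(G[a])<n/2.
\]
By Corollary \ref{cor:iff}, there is a cohomomorphism $f$ from $G$ to $G[a]$. Let $J$ be the subgraph induced by its image. If $J$ contained no copy of some vertex of $C$, it would be bipartite, and K\H{o}nig's theorem would give $\cc(G)\le\cc(J)=\alpha(J)<n/2$. This is impossible because $G$ is triangle-free.

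Hence every vertex $x$ of $J$ has a neighbor $y$ in $J$. The set $f^{-1}(\{x,y\})$ is a clique of $G$, so it has only two vertices. Thus $f$ is injective, and therefore bijective. Its inverse embeds $G[a]$ as a spanning subgraph of $G$.

Index $C$ by $\mathbb Z_g$. Comparing degrees and using \eqref{eq:deg}, we obtain
\[
a_{i-1}+a_{i+1}\le d\le 2n/g\qquad(i\in\mathbb Z_g).
\]
The left sides sum to $2n$, so equality holds everywhere. It follows that $G\cong G[a]$ and that $a_i=a_{i+4}$ for all $i$. As $g$ is odd, $a$ is constant on $C$. Hence $s=0$, and $G$ is $C_g$ or $C_g[2]$.
\end{proof}

\subsection{The Smallest Counterexample and Hardness}

\begin{theorem}
Conjecture \ref{conj} holds for every $G$ with at most six vertices. It fails for the disjoint union of $C_5$ and two isolated vertices.
\end{theorem}
\begin{proof}
For the first claim, Theorem \ref{th:arc} and Corollary \ref{cor:three} let us assume that $G$ is imperfect and $\cc(G)\ge4$. Then $G$ consists of an induced $C_5$ and a sixth vertex. That vertex is isolated, since otherwise $G$ has a perfect matching and $\cc(G)\le3$. So $\alpha(G)=3$ and $\cc(G)=4$. Let $\alpha^*(G|H)\le1$; we may assume $\alpha(H)\le3$. Each vector from Lemma \ref{lem:tight} has a constant value $b$ on the cycle and the value $3-2b$ on the isolated vertex. Thus $b\in\{0,1\}$. A convex combination of these vectors is at least $\one$, so $b=1$ occurs. This means $G\le H$.

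For the second claim take $H=C_5[2]$. The set $A(G,H)$ contains twice the indicator vector of the cycle, and twice that of the two isolated vertices. Their average is $\one$, so $\alpha^*(G|H)\le1$. A cohomomorphism would send the isolated vertices to distinct nonadjacent $x,y$, and $C_5$ into the graph left after deleting $x$, $y$ and their neighbors. That graph is bipartite and has independence number at most $\alpha(H)-2=2$. So it is covered by two cliques, whereas $\cc(C_5)=3$.
\end{proof}

\begin{theorem}\label{th:hard}
Deciding whether Conjecture \ref{conj} holds for a given graph $G$ is $\mathcal{NP}$-hard, even when $\alpha(G)\le2$.
\end{theorem}
\begin{proof}
We reduce from $3$-colorability. The Gr\"otzsch graph $\Gamma$ is triangle-free, has chromatic number $4$, and has fractional chromatic number $\chi_f(\Gamma)=29/10$ \cite{LPU}. Given a graph $F$, let $G^c$ be the categorical product $F\times\Gamma$. It maps to both factors, so $\alpha(G)\le2$ and $\chi_f(G^c)\le29/10$.

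If $F$ is $3$-colorable, then $\cc(G)\le3$, and the conjecture holds for $G$ by Corollary \ref{cor:three}. Suppose it is not. El-Zahar and Sauer \cite{ES} proved that the categorical product of two graphs that are not $3$-colorable is not $3$-colorable. Hence $G\not\le K_3^c$. Hales' formula \cite{Hales} states that $\sup_W\alpha(G\boxtimes W)/\alpha(W)=\chi_f(G^c)$. It gives $\alpha^*(G|K_3^c)=\chi_f(G^c)/3<1$, so the conjecture fails for $G$.
\end{proof}

\section{Open Problems and Future Directions}
Every graph for which we have proved Conjecture \ref{conj} satisfies $\cc(G)\le\alpha(G)+1$. By Theorem \ref{th:vt}, this inequality is necessary among triangle-free vertex-transitive graphs. We do not know whether it is necessary in general, even when $\alpha(G)=2$.

Corollary \ref{cor:iff} decides the conjecture for any given graph, but it does not give a structural description. Such a description remains open for vertex-transitive graphs with triangles. It would also be interesting to find the exact complexity of the problem in Theorem \ref{th:hard}.

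\end{document}
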